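# Simple Multiple Randomization Designs Are Optimal for Concave Spillovers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple randomization designs assign treatment to buyer-seller pairs in order to measure spillovers on both sides of a marketplace. The simple design (SMRD) selects a fraction $p$ of buyers and a fraction $q$ of sellers, and treats the pairs in which both were selected. We compare it with all other designs, under local interference with monotone, concave spillovers. For every assignment matrix there is, up to rounding, one SMRD with $p,q\ge 1/2$ and $p+q\le 3/2$ that gives at least as much variance to every increasing concave function of buyer exposure and of seller exposure.

Two statistical results follow. For known spillover shapes and heterogeneous coefficients obeying variance bounds, we find the exact asymptotic minimax risk for the effect of a full launch, over all designs and estimators. With linear spillovers, the optimal fractions sum to $3/2$. For small spillovers of unknown concave shape, under moment bounds and with sides of comparable size, every design with fixed margins is asymptotically matched in worst-case power by an SMRD with permutation tests.

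## 1 Introduction

The theory of experiments has long had two parts: how to analyze a given design, and which design to run. For the second, the strongest kind of answer is a complete class theorem, which identifies a small family of designs outside of which an experimenter need not look (Kiefer, 1959).

Online marketplaces raise the second question in a new form. A platform can switch a feature on or off for each buyer-seller pair, so that $I$ buyers and $J$ sellers give $2^{IJ}$ assignments. Bajari et al. (2023) and Johari et al. (2022) proposed using this freedom to measure spillovers. Masoero et al. (2021) defined a large class of multiple randomization designs (MRDs) and developed inference for one member, the SMRD. They also described richer members, including threshold designs and designs that combine a buyer experiment with a seller experiment. Their results do not say whether these alternatives measure spillovers more precisely, or which fractions an SMRD should use.

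The difficulty is that both sides share one matrix. Buyer spillovers are measured by making the rows unequal, and seller spillovers by making the columns unequal. Each goal limits the other. This paper resolves the trade-off under local interference, when spillovers are monotone with diminishing returns.

1. The SMRDs with $p,q\ge1/2$ and $p+q\le3/2$ form a minimal complete class for information about spillovers, up to rounding. The dominating SMRD does not depend on the spillover shapes (Theorem 3.2).
2. For known shapes and bounded variance components, an SMRD is asymptotically minimax for the launch effect among all designs and estimators, with the exact constant. If direct effects and spillovers interact, a vanishing perturbation of it is minimax (Theorem 4.2).
3. For linear spillovers, the optimal SMRD leaves out fractions of buyers and sellers that add to one half. If $I$ and $J$ are comparable, it is asymptotically the only optimal design, up to exchanging treatment and control (Theorem 4.3).
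4. For small spillovers of unknown shape, under moment bounds and with comparable $I$ and $J$, no design with fixed margins has asymptotically better worst-case power on either side than its dominating SMRD (Theorem 4.5).

Recent design-based work takes the SMRD as given and improves its analysis. It covers randomization tests (Liu et al., 2025), regression adjustment (Sudijono et al., 2026) and cluster-robust inference (Tian et al., 2026). Johari et al. (2022) and Li et al. (2022) study treatment fractions within fixed families of designs, in specific market models.

A second literature optimizes designs under interference. Baird et al. (2018) choose saturations for separate clusters. Kandiros et al. (2026) and Karwa and Airoldi (2026) study minimax risk on networks. Closest in purpose are Harshaw et al. (2023) and Borusyak et al. (2026), who design experiments to create variation in exposure on general networks. We use the same principle. What is new here is the exact solution when two families of exposures compete, simultaneously for all concave shapes.

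The closest mathematical work concerns the margins of binary matrices, characterized by Gale (1957) and Ryser (1957). He et al. (2021) show that when margins are compared in the convex order, every staircase matrix is undominated. Under the order relevant to experiments, we find that rectangles suffice. Proposition 3.4 is related to the extremal results on squared degrees of Ahlswede and Katona (1978). It is also a sharp two-variable inequality of the type studied by Friedgut et al. (2002), Jendrej et al. (2015) and Rubinstein and Safra (2015).

## 2 Experiments in Marketplaces: Concave Spillovers

There are buyers $i\in[I]$ and sellers $j\in[J]$. An assignment is a matrix $\mathbf w\in\{0,1\}^{I\times J}$. Its buyer exposures, seller exposures and treated share are

$$
r_i=\frac1J\sum_j w_{ij},\qquad c_j=\frac1I\sum_i w_{ij},\qquad \mu=\frac1{IJ}\sum_{i,j}w_{ij}.
$$

A *design* is any distribution of a random assignment $\mathbf W$. We require neither exchangeability nor a fixed treated share, so every MRD is included. Potential outcomes are fixed, and the experimenter observes $\mathbf W$ and all realized outcomes $Y_{ij}$. We maintain Assumption 2.4 of Masoero et al. (2021).

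**Assumption 2.1 (Local interference).** Under assignment $\mathbf w$, the outcome of pair $(i,j)$ is $y_{ij}(w_{ij},r_i,c_j)$.

Exposure often has diminishing returns. For instance, the first few sellers who show a buyer extra reviews may change her behavior more than the last few.

**Definition 2.2 (Shapes).** $\mathcal G$ is the set of continuous, nondecreasing, concave functions $g$ on $[0,1]$ with $g(0)=0$.

This set contains the linear shape $g(x)=x$, the powers $x^\gamma$ with $0<\gamma<1$, and the saturating shapes $\min(x,t)$. Negative spillovers, such as cannibalization, correspond to negative multiples of a shape.

For a vector, $\operatorname{Var}$ and $\operatorname{sd}$ refer to the empirical distribution of its entries. Every array $x=(x_{ij})$ has a two-way decomposition

$$
x_{ij}=\bar x+\delta_i^B(x)+\delta_j^S(x)+\delta^{BS}_{ij}(x)
$$

into its grand mean, centered row means, centered column means and a residual. We call the mean squares of the last three terms the *buyer*, *seller* and *interaction variances* of $x$.

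## 3 Comparing Multiple Randomization Designs

### 3.1 The Information in an Assignment

Suppose a buyer spillover $b\,g(r_i)$ must be distinguished from buyer heterogeneity of variance $\sigma_B^2$. A regression across buyers estimates $b$ with variance $\sigma_B^2/\{I\operatorname{Var}g(r)\}$. This motivates the following definition. Section 4 shows that it also governs the performance of arbitrary estimators and tests.

**Definition 3.1 (Information).** For $g,h\in\mathcal G$, let

$$
V^B_g(\mathbf w)=\operatorname{Var}g(r),\qquad V^S_h(\mathbf w)=\operatorname{Var}h(c).
$$

For linear shapes we write $V^B=\operatorname{Var}r$ and $V^S=\operatorname{Var}c$.

The design $\mathrm{SMRD}(p,q)$ selects $pI$ buyers and, independently, $qJ$ sellers uniformly at random. It treats a pair when both members are selected. A pair has type tr, ib, is or cc according to whether both members, only the buyer, only the seller, or neither is selected. With $p=q=3/4$, a typical assignment and its types are

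$$
\begin{pmatrix}1&1&1&0\\1&1&1&0\\1&1&1&0\\0&0&0&0\end{pmatrix},
\qquad
\begin{pmatrix}\rm tr&\rm tr&\rm tr&\rm ib\\ \rm tr&\rm tr&\rm tr&\rm ib\\ \rm tr&\rm tr&\rm tr&\rm ib\\ \rm is&\rm is&\rm is&\rm cc\end{pmatrix}.
$$

The information of $\mathrm{SMRD}(p,q)$ is

$$
V^B_g=p(1-p)\,g(q)^2,\qquad V^S_h=q(1-q)\,h(p)^2. \tag{1}
$$

We use these formulas for all $(p,q)\in[0,1]^2$. The points $(1/2,1)$ and $(1,1/2)$ are the balanced one-sided experiments. One assignment or point *dominates* another if both of its informations are at least as large for all $g,h\in\mathcal G$.

### 3.2 A Minimal Complete Class

Let

$$
\mathcal T=\{(p,q):\ p\ge\tfrac12,\ q\ge\tfrac12,\ p+q\le\tfrac32\}.
$$

**Theorem 3.2 (Complete class).** *For every $I$, $J$ and $\mathbf w\in\{0,1\}^{I\times J}$, there is $(p,q)\in\mathcal T$ such that*

$$
V^B_g(\mathbf w)\le p(1-p)g(q)^2\quad\text{and}\quad V^S_h(\mathbf w)\le q(1-q)h(p)^2\qquad\text{for all }g,h\in\mathcal G.
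$$

*No point of $\mathcal T$ is dominated by a different point of $[0,1]^2$.*

The proof, in Appendix A, is constructive and has three steps. First, we compute a candidate $(p,q)$ from $\mu$, $V^B$ and $V^S$ alone. Second, we move it into $\mathcal T$. Third, we pass from the saturating shapes $\min(x,t)$ to all of $\mathcal G$. The main difficulty is that one candidate must work for every saturation level $t$, on both sides.

**Remark 3.3 (Rounding and concavity).** Suppose $(1-\varepsilon)p\le\tilde p\le p$ and $(1-\varepsilon)q\le\tilde q\le q$. Concavity gives $g(\tilde q)\ge(1-\varepsilon)g(q)$, so $(\tilde p,\tilde q)$ retains at least $(1-\varepsilon)^3$ of each quantity in (1). Rounding $pI$ and $qJ$ down to integers corresponds to $\varepsilon=2/\min(I,J)$.

Concavity cannot be dropped. Take $g(x)=h(x)=(2x-1)_+$. Select half of each side, and treat a pair if either member is selected. Both informations then equal $1/4$, which no SMRD achieves.

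### 3.3 Linear Spillovers and Treatment Budgets

For linear shapes we can also give the frontier at each treated share.

**Proposition 3.4.** *Let $\lambda=\max(\mu,1-\mu)$. Every assignment satisfies*

$$
(\lambda^2+V^B)(\lambda^2+V^S)\le\lambda^3. \tag{2}
$$

*If $V^B,V^S>0$, equality holds exactly when $\mathbf w$ or $\mathbf 1-\mathbf w$ is an SMRD matrix treating at least half of the pairs.*

This matters when only a small share of pairs may be treated. The frontier is then attained by the complement of an SMRD, which treats a pair if *either* member is selected. At $\mu=0.05$ with equal fractions on the two sides, this gives about $2.7$ times the information of the SMRD with the same treated share.

## 4 Optimal Estimation and Inference

We now turn the comparison of matrices into statements about statistical procedures. Proofs are in Appendices B and C.

### 4.1 Causal Estimand and Outcome Models

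The launch effect is

$$
\tau=\frac1{IJ}\sum_{i,j}\{y_{ij}(1,1,1)-y_{ij}(0,0,0)\}.
$$

No matrix contains both a fully treated row and an untreated column. The two exposures in $\tau$ therefore never occur in the same experiment. To extrapolate to them, we fix known shapes $g,h\in\mathcal G$ with $g(1)=h(1)=1$, and let all coefficients vary across pairs.

**Definition 4.1 (Outcome models).** Fix $\sigma_B,\sigma_S>0$ and $\sigma_{BS}\ge0$. The class $\mathcal M$ consists of the populations satisfying two conditions.

(a) For each pair and each $w\in\{0,1\}$, the function $y_{ij}(w,r,c)$ is a linear combination of $1$, $g(r)$, $h(c)$ and $g(r)h(c)$.

(b) At each corner $(w,r,c)\in\{0,1\}^3$, the array $y(w,r,c)$ has buyer, seller and interaction variances at most $\sigma_B^2$, $\sigma_S^2$ and $\sigma_{BS}^2$.

The additive subclass $\mathcal A\subset\mathcal M$ consists of the populations of the form

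$$
y_{ij}(w,r,c)=a_{ij}+d_{ij}w+b_{ij}\,g(r)+s_{ij}\,h(c).
$$

With linear shapes, condition (a) covers the revenues and profits in the creator-advertiser game of Masoero et al. (2021, Example 2.5).

### 4.2 The Minimax Risk

Define

$$
\rho(p,q)=\frac{\sigma_B^2}{I\,p(1-p)g(q)^2}+\frac{\sigma_S^2}{J\,q(1-q)h(p)^2},\qquad \rho^*=\min_{\mathcal T}\rho,
$$

and let $(p^*,q^*)$ be a minimizer. Under $\mathrm{SMRD}(p,q)$, combine the four observed type means into

$$
\hat\tau=(\hat Y_{\rm tr}-\hat Y_{\rm ib}-\hat Y_{\rm is}+\hat Y_{\rm cc})+\frac{\hat Y_{\rm ib}-\hat Y_{\rm cc}}{g(q)}+\frac{\hat Y_{\rm is}-\hat Y_{\rm cc}}{h(p)}. \tag{3}
$$

**Theorem 4.2 (Minimax risk).** *Fix $g$, $h$ and the variance bounds, and let $\min(I,J)\to\infty$. For both $\mathcal P=\mathcal A$ and $\mathcal P=\mathcal M$,*

$$
\inf_{\text{designs}}\ \inf_{\text{estimators}}\ \sup_{y\in\mathcal P}\ \mathbb E(\hat\tau-\tau)^2=(1+o(1))\,\rho^*.
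$$

*On $\mathcal A$, this risk is attained by $\mathrm{SMRD}(p^*,q^*)$, rounded down, with the unbiased estimator (3). On $\mathcal M$, it is attained with an unbiased estimator after reversing the assignment of a vanishing fraction of pairs in that SMRD.*

The lower bound uses only homogeneous effects. Heterogeneity and interactions therefore add nothing to the worst-case risk. The estimator (3) belongs to the linear class studied by Masoero et al. (2021) and Tian et al. (2026), so their confidence intervals apply under their regularity conditions.

### 4.3 Optimal Fractions and Uniqueness

**Theorem 4.3.** *Let $g(x)=h(x)=x$. The optimal fractions are the unique solution in $(0,1)^2$ of*

$$
p+q=\frac32,\qquad \frac{(1-p)^2/p}{(1-q)^2/q}=\frac{\sigma_B^2/I}{\sigma_S^2/J}. \tag{4}
$$

*Suppose also that $I,J\to\infty$ with $I/J$ bounded away from $0$ and $\infty$. If a sequence of designs and estimators has worst-case risk $(1+o(1))\rho^*$ on $\mathcal A$, then $\mathbf W$ or $\mathbf 1-\mathbf W$ differs in $o_p(IJ)$ entries from an SMRD matrix with these fractions, rounded down.*

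The noisier side receives the split closer to one half. When the two sides are equally noisy, three quarters of each should be selected.

### 4.4 Testing for Spillovers of Unknown Shape

Testing does not require a known shape. Let $H^B$ be the hypothesis that no $y_{ij}(w,r,c)$ depends on $r$, and let $H^S$ be the same hypothesis for $c$. Fix $\alpha\in(0,1)$ and write $z_\alpha=\Phi^{-1}(1-\alpha)$. A test is *valid* if it rejects with probability at most $\alpha$ for every population satisfying its hypothesis.

**Definition 4.4 (Alternatives).** Fix $K>3(\sigma_B^2+\sigma_S^2)^2$ and a positive sequence $\eta\to0$. For $g,h\in\mathcal G$ with $g(1),h(1)\le\eta$, let $\mathcal C(g,h)$ be the set of populations with the following properties.

(a) The baseline $a_{ij}=y_{ij}(0,0,0)$ has buyer variance in $[\sigma_B^2/2,\sigma_B^2]$, seller variance in $[\sigma_S^2/2,\sigma_S^2]$, and fourth central moment at most $K$.

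(b) For every $x$, the spillovers $y_{ij}(0,x,0)-a_{ij}$ and $y_{ij}(0,0,x)-a_{ij}$ are at most $\eta$ in absolute value. Their averages over pairs are $g(x)$ and $h(x)$.

Only the average spillover has to be monotone and concave. Since $\eta$ may vanish arbitrarily slowly, these alternatives cover the scale $I^{-1/2}$ at which power is nontrivial.

Under an SMRD, let $O_i$ be the mean outcome of buyer $i$ with the unselected sellers. The *permutation test* of $H^B$ computes the difference in mean $O_i$ between selected and unselected buyers. It rejects when this exceeds the $1-\alpha$ quantile obtained by redrawing the buyer selection with $O$ held fixed. The test of $H^S$ is symmetric. These are conditional randomization tests of the kind developed by Aronow (2012), Athey et al. (2018) and, for SMRDs, Liu et al. (2025).

A design has *fixed margins* if all matrices in its support have the same row means and the same column means, up to order. Randomly permuting the rows and columns of any matrix gives such a design.

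**Theorem 4.5 (Power).** *Let $I,J\to\infty$ with $I/J$ bounded away from $0$ and $\infty$. Take any design with fixed margins, a matrix $\mathbf w$ in its support, and $(p,q)$ from Theorem 3.2. Put $\varepsilon=\eta+I^{-1/2}$, and consider the SMRD that selects $\lfloor(1-\varepsilon)pI\rfloor$ buyers and $\lfloor(1-\varepsilon)qJ\rfloor$ sellers.*

*(a) Under the given design, every valid test of $H^B$ has worst-case power over $\mathcal C(g,h)$ at most*

$$
\Phi\Big(\sqrt{I\,V^B_g(\mathbf w)}\big/\sigma_B-z_\alpha\Big)+o(1).
$$

*(b) Under the SMRD, the permutation test is valid and has worst-case power at least*

$$
\Phi\Big(\sqrt{I\,p(1-p)}\;g(q)\big/\sigma_B-z_\alpha\Big)-o(1).
$$

*The errors are uniform in $g$, $h$ and the design. The symmetric statements hold for $H^S$, with the same SMRD.*

By Theorem 3.2, the leading term in (b) is at least the one in (a). The competing test may be tailored to $g$, $h$, $\sigma_B$ and $\sigma_S$, while the permutation test uses none of them. Negative spillovers are handled by reversing the direction of the corresponding test.

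## 5 Numerical Comparison

Consider a large market with $\sigma_B^2/I=\sigma_S^2/J$. The table gives $1/V^B_g+1/V^S_h$, computed in closed form. By Appendix B.2, this is an asymptotic lower bound on each design's worst-case risk over $\mathcal A$, in units of $\sigma_B^2/I$. For the SMRDs it is attained by (3).

| Design | $g=h=x$ | $g=h=\sqrt x$ |
|---|---|---|
| $\mathrm{SMRD}(1/2,1/2)$ | 32 | 16 |
| Threshold: uniform scores on $[0,1]$, treat if their sum exceeds 1 | 24 | 36 |
| Seller experiment on 36% of sellers, buyer experiment on the rest, both balanced | 20.9 | 27.3 |
| $\mathrm{SMRD}(2/3,2/3)$ | 20.25 | **13.5** |
| $\mathrm{SMRD}(3/4,3/4)$ | **18.96** | 14.2 |

Bold entries are the minimax values. With linear spillovers, selecting half of each side inflates the risk by the factor $27/16$. For the threshold design, the construction in Theorem 3.2 returns $(3/4,3/4)$, so that SMRD dominates it for every concave shape.

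## 6 Extensions and future work

The results concern precision and power under local interference. They leave a role for richer designs. An SMRD uses two exposure levels on each side, so it cannot reveal the shape of a spillover, and (3) is in general biased if the assumed shape is wrong. Market-wide feedback is also outside our model.

Convex spillovers need no separate theory. Exchanging treatment and control replaces $g(x)$ by $g(1)-g(1-x)$. The complements of the SMRDs in $\mathcal T$ therefore form a complete class for increasing convex shapes.

For three or more populations we prove only an approximate statement, for linear shapes. Let an agent's exposure be the treated share of the tuples containing it, with variance $V_k$ in population $k$. Orthogonality gives $\sum_kV_k\le1/4$. Select fractions $p_k=1/(1+2V_k)$, ignoring rounding, and treat a tuple when all its members are selected. Population $k$ then has exposure variance $2V_k\prod_l p_l^2\ge(2/e)V_k$. We do not determine the exact complete class in that setting.

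# Appendix

## A Proofs for the Comparison of Designs

### A.1 Useful definitions

Let $X$ be a random variable in $[0,1]$ with mean $\mu$, and let $X'$ be an independent copy. Put

$$
\Gamma(X)=\tfrac12\mathbb E|X-X'|=\mu-\mathbb E\min(X,X').
$$

Let $C(u)=\mathbb P(X>u)$. The *conjugate* of $X$ is $X^*=C(U)$, with $U$ uniform on $[0,1]$. This is the conjugation that appears in the Gale-Ryser theorem and in He et al. (2021). We have

$$
\mathbb EX^*=\mu,\qquad \mathbb E(X^*)^2=\mathbb E\min(X,X'),\qquad \mathbb EX^2=\int_0^1\!\!\int_0^1\min\{C(u),C(u')\}\,du\,du'.
$$

Consequently

$$
\operatorname{Var}X^*=\mu(1-\mu)-\Gamma(X),\qquad \operatorname{Var}X=\mu(1-\mu)-\Gamma(X^*). \tag{A.1}
$$

### A.2 Two lemmas on bounded variables

**Lemma A.1.** *Let $V=\operatorname{Var}X$ and $\lambda=\max(\mu,1-\mu)$. Then $V\le(\lambda+V/\lambda)\,\Gamma(X)$. If $V>0$ and equality holds, then $X$ takes exactly two values, one of them at distance $\lambda$ from $\mu$.*

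*Proof.* Put $Y=X-\mu$, $Y'=X'-\mu$ and $D=Y-Y'$. For $-\lambda\le y'\le y\le\lambda$,

$$
\lambda-yy'/\lambda-(y-y')=(\lambda-y)(\lambda+y')/\lambda\ge0. \tag{A.2}
$$

Hence $|D|\le\lambda-YY'/\lambda$. Since $\mathbb ED^2=2V$ and $\mathbb E[D^2YY']=-2V^2$, we get $\mathbb E|D|^3\le2V(\lambda+V/\lambda)$. By Cauchy-Schwarz,

$$
4V^2\le\mathbb E|D|\;\mathbb E|D|^3\le4V(\lambda+V/\lambda)\,\Gamma(X).
$$

Equality in Cauchy-Schwarz forces $|D|$ to have a single nonzero value, so $X$ takes two values. Equality in (A.2) then places one of them at distance $\lambda$ from $\mu$. ∎

For $t\in(0,1]$, define $\pi_t(X)\in[1/2,1]$ by

$$
\pi_t(1-\pi_t)=\operatorname{Var}\{\min(X,t)/t\}.
$$

The next lemma gives two lower bounds on $\pi_t$ that do not involve $t$.

**Lemma A.2.** *Let $\mu>0$. For every $t$, the number $\pi=\pi_t(X)$ satisfies*

*(a) $\pi\ge\mu^2/\mathbb EX^2$;*

*(b) $\pi\,\{\mu(1-\mu)-\operatorname{Var}X\}\ge\mu(1-\mu)-\Gamma(X)$.*

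*Proof.* Let $Z=\min(X,t)/t$ and $z=\mathbb EZ$. The conjugate of $Z$ is $T=C(tU)$, which has mean $z$. Write $v=\operatorname{Var}T$. Since $T\in[0,1]$, we have $v\le\Gamma(T)$. Applying (A.1) to $Z$ gives

$$
0\le v\le z(1-z)-\pi(1-\pi)=(\pi-z)(z+\pi-1). \tag{A.3}
$$

In particular, $1-\pi\le z\le\pi$.

(a) We use the standard fact that truncation lowers the coefficient of variation. To verify it, let $\phi(x)=x/\mu-\min(x,t)/(tz)$ and $\psi(x)=x/\mu+\min(x,t)/(tz)$. The ratio $\phi(x)/x$ is nondecreasing, so $\phi\le0$ below some $x_0$ and $\phi\ge0$ above it. Also $\mathbb E\phi(X)=0$, and $\psi$ is increasing. Thus

$$
\frac{\mathbb EX^2}{\mu^2}-\frac{\mathbb EZ^2}{z^2}=\mathbb E\big[\phi(X)\{\psi(X)-\psi(x_0)\}\big]\ge0.
$$

Since $z\le\pi$, we have $\mathbb EZ^2/z^2=1+\pi(1-\pi)/z^2\ge1/\pi$. This proves (a).

(b) By (A.1), the claim is $\operatorname{Var}X^*\le\pi\,\Gamma(X^*)$, that is,

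$$
\iint\{C(u)-C(u')\}^2\,du\,du'\le\pi\iint|C(u)-C(u')|\,du\,du'.
$$

We prove this separately on each part of the unit square.

*Both $u,u'\le t$.* Let $\ell=\max(z,1-z)$. The bound (A.3) is unchanged when $z$ is replaced by $1-z$, so

$$
v\le(\pi-\ell)(\ell+\pi-1)\le(\pi-\ell)\ell.
$$

Thus $\ell+v/\ell\le\pi$. Lemma A.1 gives $v\le\pi\Gamma(T)$, which is the required inequality on this part.

*Both $u,u'>t$.* Since $C$ is nonincreasing, both values lie in $[0,z]\subseteq[0,\pi]$. The inequality holds pointwise.

*$u\le t<u'$, or the reverse.* Fix $b=C(u')$, so that $0\le b\le T$. We need $\mathbb E(T-b)^2\le\pi\,\mathbb E(T-b)$. If $b\ge1-\pi$, then $0\le T-b\le\pi$ and this holds pointwise. If $b<1-\pi$, then (A.3) gives $v\le(\pi-z+b)(z-b)$, which rearranges to $v+(z-b)^2\le\pi(z-b)$. ∎

### A.3 Proof of Proposition 3.4

Regard $r$ and $c$ as random variables by drawing a uniform buyer and a uniform seller. Let

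$$
R=\mu(1-\mu)-V^B-V^S,
$$

which is the interaction variance of $\mathbf w$. Two rows share at most as many ones as the smaller contains. Hence

$$
\mathbb Ec^2=\frac1{I^2}\sum_{i,i'}\frac1J\sum_jw_{ij}w_{i'j}\le\mathbb E\min(r,r')=\mu-\Gamma(r).
$$

Equivalently,

$$
\Gamma(r)\le\mu(1-\mu)-V^S=R+V^B. \tag{A.4}
$$

Combine this with Lemma A.1, and use $\mu(1-\mu)=\lambda-\lambda^2$:

$$
\lambda V^B\le(\lambda^2+V^B)\,\Gamma(r)\le(\lambda^2+V^B)(R+V^B)=\lambda V^B+\lambda^2R-V^BV^S. \tag{A.5}
$$

Therefore

$$
V^BV^S\le\lambda^2R. \tag{A.6}
$$

For $x\in\{\mu,1-\mu\}$, direct expansion gives

$$
(x^2+V^B)(x^2+V^S)=x^3+V^BV^S-x^2R. \tag{A.7}
$$

So (A.6) is equivalent to (2).

Suppose equality holds and $V^B>0$. By Lemma A.1, after complementing $\mathbf w$ if necessary, $\mu\ge1/2$ and $r$ takes two values, one of which is $0$. Equality in (A.4) forces all nonzero rows to coincide, so $\mathbf w$ is an SMRD matrix. Conversely, if $\mu=pq\ge1/2$, the left side of (2) is $pq^2\cdot qp^2=\mu^3$. ∎

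### A.4 Proof of Theorem 3.2

If $\mu\in\{0,1\}$, all informations vanish and any point of $\mathcal T$ works. Assume $0<\mu<1$. Call $(p,q)\in(0,1]^2$ *adequate* if

$$
V^B\le p(1-p)q^2,\qquad V^S\le q(1-q)p^2, \tag{A.8}
$$

and

$$
p\le\pi_t(r),\qquad q\le\pi_t(c)\qquad\text{for all }t\in(0,1]. \tag{A.9}
$$

**Step 1: an adequate point exists.** In each case we check the buyer conditions. The seller conditions are symmetric.

*Case $V^BV^S\le\mu^2R$.* Take

$$
p=\frac{\mu^2}{\mu^2+V^B},\qquad q=\frac{\mu^2}{\mu^2+V^S}.
$$

By (A.7), $pq\ge\mu$. Hence $V^B=\mu^2(1-p)/p\le p(1-p)q^2$. Lemma A.2(a) gives (A.9).

*Case $V^BV^S>\mu^2R$.* By (A.6), we have $R>0$, $\mu<1/2$ and $V^BV^S\le(1-\mu)^2R$. Take

$$
p=\frac{V^S}{V^S+R},\qquad q=\frac{V^B}{V^B+R}.
$$

Then

$$
\frac{pq}{1-pq}=\frac{V^BV^S}{R\,\mu(1-\mu)}\in\Big(\frac{\mu}{1-\mu},\ \frac{1-\mu}{\mu}\Big],
$$

so $\mu<pq\le1-\mu$. It follows that

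$$
p(1-p)q^2=V^B\,\frac{pq(1-pq)}{\mu(1-\mu)}\ge V^B.
$$

By Lemma A.2(b) and (A.4),

$$
\pi_t(r)\,(V^S+R)\ge\mu(1-\mu)-\Gamma(r)\ge V^S,
$$

which is (A.9).

**Step 2: an adequate point exists in $\mathcal T$.** Replace $p$ by $\max(p,1/2)$ and $q$ by $\max(q,1/2)$. The right sides of (A.8) do not decrease. Condition (A.9) is preserved because $\pi_t\ge1/2$.

If now $p=q=1$, then $V^B=V^S=0$ and $(1/2,1/2)$ is adequate. Otherwise, suppose $p+q>3/2$. Let $o=(1-p)/p$ and $o'=(1-q)/q$. For $u\ge1$, put

$$
p_u=\frac1{1+uo},\qquad q_u=\frac1{1+uo'}.
$$

The right sides of (A.8) become $oF(u)$ and $o'F(u)$, where $F(u)=u\,p_u^2q_u^2$. Moreover,

$$
\frac{d\log F}{d\log u}=2(p_u+q_u)-3.
$$

Increase $u$ until $p_u+q_u=3/2$, which happens because $o+o'>0$. Along the way $F$ increases, while $p_u$ and $q_u$ do not. The resulting point is adequate and lies in $\mathcal T$.

**Step 3: an adequate point of $\mathcal T$ dominates $\mathbf w$.** Let $g_t(x)=\min(x,t)$. If $t\le q$, then $1/2\le p\le\pi_t(r)$ gives

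$$
\operatorname{sd}g_t(r)=t\sqrt{\pi_t(1-\pi_t)}\le t\sqrt{p(1-p)}.
$$

If $t>q$, we use the fact that $g_t$ is 1-Lipschitz, together with (A.8):

$$
\operatorname{sd}g_t(r)\le\operatorname{sd}r\le q\sqrt{p(1-p)}.
$$

In both cases, $\operatorname{sd}g_t(r)\le\sqrt{p(1-p)}\,g_t(q)$.

On the finite set $\{0,q,1,r_1,\dots,r_I\}$, any $g\in\mathcal G$ agrees with its piecewise linear interpolant. That interpolant is a finite nonnegative combination of the functions $g_t$. The triangle inequality for $\operatorname{sd}$ now gives $\operatorname{sd}g(r)\le\sqrt{p(1-p)}\,g(q)$. The argument for sellers is the same.

**Minimality.** Let $(p',q')$ dominate $(p,q)\in\mathcal T$. If $(p,q)=(1/2,1)$, then $p'(1-p')q'^2\ge1/4$ forces $(p',q')=(p,q)$. The point $(1,1/2)$ is symmetric.

Otherwise $p,q<1$, and the linear shapes show that $p',q'\in(0,1)$. Taking $g_t$ with small $t$ gives $p'(1-p')\ge p(1-p)$, so $\Delta=p-p'\ge0$. Likewise $\Delta'=q-q'\ge0$.

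The functions $\log\{p(1-p)q^2\}$ and $\log\{q(1-q)p^2\}$ are strictly concave. If $(p',q')\ne(p,q)$, both therefore have positive derivative at $(p,q)$ in the direction of $(p',q')$:

$$
\frac{(2p-1)\Delta}{p(1-p)}>\frac{2\Delta'}{q},\qquad \frac{(2q-1)\Delta'}{q(1-q)}>\frac{2\Delta}{p}.
$$

These imply $\Delta,\Delta'>0$. Multiplying them gives $(2p-1)(2q-1)>4(1-p)(1-q)$. This says $p+q>3/2$, a contradiction. ∎

## B Proofs for Estimation

### B.1 Variances of block means

Partition the buyers uniformly at random into groups $u$ of sizes $If_u$. Independently, partition the sellers into groups $v$ of sizes $Jf'_v$. Given fixed arrays $x^{uv}$, let $S$ be the sum over $(u,v)$ of the mean of $x^{uv}$ on block $(u,v)$.

**Lemma B.1.** *We have $S=\sum_{u,v}\bar x^{uv}+S^B+S^S+S^{BS}$, where the last three terms are centered and uncorrelated. With $A^u=\sum_v\delta^B(x^{uv})$,*

$$
\mathbb E(S^B)^2=\frac1{I-1}\Big\{\sum_u\frac{\operatorname{Var}A^u}{f_u}-\operatorname{Var}\sum_uA^u\Big\}, \tag{B.1}
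$$

*and symmetrically for $S^S$. The term $S^{BS}$ is a sum over blocks. The contribution of block $(u,v)$ has variance at most the interaction variance of $x^{uv}$ divided by $(I-1)(J-1)f_uf'_v$.*

*Proof.* Insert the two-way decomposition of each array. The terms $S^B$ and $S^S$ are independent, and $S^{BS}$ has conditional mean zero given either partition. Formula (B.1) is Neyman's variance formula for several groups (Li and Ding, 2017, Theorem 3). For the last claim, apply the variance formula for sampling without replacement once to rows and once to columns, as in Masoero et al. (2021, Appendix A). This multiplies the interaction variance by $(1-f_u)(1-f'_v)/\{(I-1)(J-1)f_uf'_v\}$. ∎

For two groups with $f_1=p$, formula (B.1) reduces to

$$
\mathbb E(S^B)^2=\frac{\operatorname{Var}\{(1-p)A^1-pA^0\}}{(I-1)\,p(1-p)}. \tag{B.2}
$$

### B.2 Proof of Theorem 4.2: lower bound

Since $g(1/2),h(1/2)\ge1/2$, we have $\rho^*\le16(\sigma_B^2/I+\sigma_S^2/J)\to0$. By Theorem 3.2, every assignment satisfies

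$$
\rho(\mathbf w):=\frac{\sigma_B^2}{I\,V^B_g(\mathbf w)}+\frac{\sigma_S^2}{J\,V^S_h(\mathbf w)}\ge\rho^*.
$$

Fix $\theta\in(0,1)$. Independently of $\mathbf W$, draw independent variables $m,m',b,s\sim N(0,1)$, $\xi_i\sim N(0,\theta\sigma_B^2)$ and $\zeta_j\sim N(0,\theta\sigma_S^2)$. Set

$$
y_{ij}(w,r,c)=\{m+\xi_i+b\,g(r)\}+\{m'+\zeta_j+s\,h(c)\}.
$$

Then $\tau=b+s$. The three variance components are $\operatorname{Var}\xi$, $\operatorname{Var}\zeta$ and $0$. So this population belongs to $\mathcal A$ with probability tending to one.

Reveal $\mathbf W$ and, separately, the realized values of the two bracketed terms. These determine the observed data. The posteriors of $b$ and $s$ are then independent and normal. Let $\kappa=I/(\theta\sigma_B^2)$, and let $\bar g\le1$ be the mean of the $g(r_i)$. After integrating out $m$, the posterior precision of $b$ is

$$
1+\kappa V^B_g+\frac{\kappa\,\bar g^2}{1+\kappa}\le2+\kappa V^B_g.
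$$

The same bound holds on the seller side. The function $x/(1+2x)$ is increasing and subadditive on $[0,\infty]$. Hence the posterior variance of $\tau$ is at least

$$
v(\mathbf W)=\frac{\theta\rho(\mathbf W)}{1+2\theta\rho(\mathbf W)}.
$$

For a normal posterior, the posterior mean minimizes every loss that is nondecreasing in the absolute error (Anderson, 1955). Apply this to the loss $\min\{(\hat\tau-\tau)^2/\rho^*,M\}$, with $M$ fixed. Let $\mathcal Z$ be an independent standard normal. Every design and estimator satisfy

$$
\sup_{y\in\mathcal A}\frac{\mathbb E(\hat\tau-\tau)^2}{\rho^*}\ \ge\ \mathbb E\min\Big\{\frac{v(\mathbf W)\mathcal Z^2}{\rho^*},M\Big\}-M\,\mathbb P(y\notin\mathcal A). \tag{B.3}
$$

Here $v(\mathbf W)/\rho^*\ge\theta/(1+2\theta\rho^*)$. Let $\min(I,J)\to\infty$, then $M\to\infty$, then $\theta\to1$. This proves the lower bound for $\mathcal A$, and hence for $\mathcal M$. For a design with fixed margins and $\rho(\mathbf w)\to0$, the same argument applies with $\rho(\mathbf w)$ in place of $\rho^*$.

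### B.3 Proof of Theorem 4.2: upper bounds

Let $(p,q)$ be $(p^*,q^*)$ rounded down. By Remark 3.3, $\rho(p,q)\le(1+o(1))\rho^*$. In particular,

$$
\frac1{I(1-p)}=O(\rho^*),\qquad\frac1{J(1-q)}=O(\rho^*). \tag{B.4}
$$

By the triangle inequality, the bounds in Definition 4.1(b) hold for every convex combination of the eight corner arrays. These combinations include all arrays $y(w,r,c)$.

**The class $\mathcal A$.** The arrays observed in the types tr, ib, is and cc are, respectively,

$$
a+d+g(q)b+h(p)s,\qquad a+g(q)b,\qquad a+h(p)s,\qquad a.
$$

So (3) has expectation $\bar d+\bar b+\bar s=\tau$. In Lemma B.1, the selected and unselected buyers have

$$
A^1=\delta^B\big(a/g(q)+d+b+h(p)s\big),\qquad A^0=\delta^B\big(-a/g(q)+\{1-h(p)\}s\big).
$$

Therefore

$$
(1-p)A^1-pA^0=\frac1{g(q)}\,\delta^B\Big(a+g(q)(1-p)(d+b)+g(q)\{h(p)-p\}\,s\Big).
$$

Concavity gives $h(p)\ge p$, so the coefficients of $d$, $b$ and $s$ all lie in $[0,1]$. The array in parentheses is thus a convex combination of corner arrays. By (B.2),

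$$
\mathbb E(S^B)^2\le\frac{\sigma_B^2}{(I-1)\,p(1-p)\,g(q)^2}.
$$

The seller term is symmetric. The coefficients in (3) are bounded, so (B.4) gives $\mathbb E(S^{BS})^2=O(\rho^{*2})$. The total risk is at most $(1+o(1))\rho^*$.

**The class $\mathcal M$.** Fix a large integer $N$, and draw the SMRD. Call the selected agents on each side class 1 and the others class 0. From each class, set aside fewer than $N$ random agents so that the remaining number is divisible by $N$. Pairs involving these agents are untreated and unused.

Divide the rest of each class at random into $N$ equal subgroups labelled $1,\dots,N$. Reverse the assignment of each pair whose two labels coincide. By (B.4), the agents set aside are a vanishing share of each class.

All used buyers in class $u$ have a common exposure $r^{(u)}$. For large $I$ and $J$, we have $r^{(0)}\le1/N$ and $|r^{(1)}-q|\le2/N$. Since $g$ is subadditive,

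$$
\Delta_g:=g(r^{(1)})-g(r^{(0)})\ge g(q)-2g(2/N)>0.
$$

Let $\ell_0,\ell_1$ be the affine functions with $\ell_u(g(r^{(u')}))=\mathbf 1\{u=u'\}$. Since $0\le g\le 1$, they satisfy $|\ell_u(0)|+|\ell_u(1)|=1/\Delta_g$. Define $c^{(v)}$ and $\ell'_v$ in the same way for sellers, using $h$.

Let $\hat Y(w,u,v)$ be the mean outcome of the used pairs in classes $(u,v)$ with treatment $w$. Set

$$
\hat\tau=\sum_{u,v}\big\{\ell_u(1)\ell'_v(1)\,\hat Y(1,u,v)-\ell_u(0)\ell'_v(0)\,\hat Y(0,u,v)\big\}.
$$

This is unbiased because $y_{ij}$ is affine in $g(r)$ and in $h(c)$ separately.

Each buyer subgroup of class $u$ has total weight $1/N$ in $\hat Y(w,u,v)$. In Lemma B.1, it therefore carries the vector $A^u/N$, where summing over $v$ gives

$$
A^u=\ell_u(1)\,\delta^B\big(y(1,r^{(u)},1)\big)-\ell_u(0)\,\delta^B\big(y(0,r^{(u)},0)\big).
$$

Thus $\operatorname{sd}A^u\le\sigma_B/\Delta_g$. Dropping the last term of (B.1),

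$$
\mathbb E(S^B)^2\le(1+o(1))\,\frac{\sigma_B^2}{I\,\Delta_g^2}\Big(\frac1p+\frac1{1-p}\Big)=(1+o(1))\,\frac{\sigma_B^2}{I\,p(1-p)\,\Delta_g^2}.
$$

The seller term is symmetric. For fixed $N$, the interaction term is again $O(\rho^{*2})$. Finally, $g(q)\ge1/2-o(1)$ and $g(2/N)\to0$ as $N\to\infty$, and likewise for $h$. Letting $N$ grow sufficiently slowly gives risk at most $(1+o(1))\rho^*$, with a vanishing fraction of assignments changed. ∎

### B.4 Proof of Theorem 4.3

**The fractions.** With linear shapes, $\rho$ is strictly convex on $(0,1)^2$, since each of its terms is strictly log-convex. It diverges at the boundary, so it has a unique stationary point, which is its minimizer. Write

$$
\rho=\frac{Q}{p^2q^2},\qquad Q=\frac{\sigma_B^2}{I}\frac p{1-p}+\frac{\sigma_S^2}{J}\frac q{1-q}.
$$

The stationarity equations are

$$
\frac{\sigma_B^2}{I}\frac p{1-p}=2Q(1-p),\qquad\frac{\sigma_S^2}{J}\frac q{1-q}=2Q(1-q).
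$$

Their sum and their ratio are the two equations in (4). In particular, the minimizer lies in $\mathcal T$.

**Uniqueness.** Suppose that $\mathbb P\{\rho(\mathbf W)\ge(1+\gamma)\rho^*\}\ge\gamma$ along a subsequence, for some $\gamma>0$. Then (B.3) shows that the limiting risk ratio along it is at least $1+\gamma^2$. An optimal sequence therefore has $\rho(\mathbf W)/\rho^*\to1$ in probability. It suffices to treat deterministic matrices with $\rho(\mathbf w)/\rho^*\to1$.

Take a subsequence along which $I/J$ converges and the empirical laws of $r$ and $c$ converge weakly. Means, variances and $\Gamma$ then converge. From here on, all symbols denote limits, and $(p,q)$ is the limiting optimizer.

By Theorem 3.2 and compactness, $(V^B,V^S)$ is bounded coordinatewise by the linear information of some point of $\mathcal T$. Since $\rho(\mathbf w)/\rho^*\to1$, that point must be $(p,q)$, and both bounds are equalities:

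$$
V^B=p(1-p)q^2,\qquad V^S=q(1-q)p^2.
$$

The function $\log\{(x^2+V^B)(x^2+V^S)/x^3\}$ is strictly convex in $\log x$. At $x=pq$, its value is $0$ and its derivative in $\log x$ is $2p+2q-3=0$. By (2), it is nonpositive at $x=\lambda$. Hence $\lambda=pq$, and (2) holds with equality.

Since $p+q=3/2$ and $p,q<1$, we have $pq>1/2$. After complementing if necessary, $\mu=pq$. Equality holds throughout (A.5) and its seller analogue. By Lemma A.1, each of $r$ and $c$ takes two values, one of which is $0$. Their first two moments then show that $r=q$ with probability $p$, and $c=p$ with probability $q$.

Consider the rectangle $\{i:r_i>q/2\}\times\{j:c_j>p/2\}$. Its relative side lengths tend to $p$ and $q$. It contains all but $o(IJ)$ of the treated pairs, and the treated share tends to $pq$. So $\mathbf w$ differs from its indicator in $o(IJ)$ entries. Every subsequence has a further subsequence of this kind, which proves the claim. ∎

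## C Proof of Theorem 4.5

### C.1 The power envelope

Fix $\theta\in(1/2,1)$, and draw $\xi$ and $\zeta$ as in Appendix B.2. Let $\bar g$ be the mean of the $g(r_i)$. It is constant on the support of the design, because the margins are fixed. Compare the random populations

$$
y^{1}_{ij}(w,r,c)=\xi_i+\zeta_j+g(r)+h(c),\qquad y^{0}_{ij}(w,r,c)=\xi_i+\zeta_j+\bar g+h(c).
$$

The second always satisfies $H^B$. The first belongs to $\mathcal C(g,h)$ with probability tending to one, uniformly in $g$ and $h$. This follows from the law of large numbers and the choice of $K$.

Reveal $\mathbf W$ and $\zeta$. What remains is a normal vector with independent coordinates of variance $\theta\sigma_B^2$. Its mean is $(g(r_i))_i$ under $y^1$ and $(\bar g)_i$ under $y^0$. The standardized distance between these means is

$$
\Delta=\sqrt{I\,V^B_g(\mathbf w)/(\theta\sigma_B^2)}
$$

for every $\mathbf W$ in the support. The log-likelihood ratio therefore has law $N(\pm\Delta^2/2,\Delta^2)$.

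By the Neyman-Pearson lemma, a valid test has average power at most $\Phi(\Delta-z_\alpha)$. Its worst-case power over $\mathcal C(g,h)$ is thus at most $\Phi(\Delta-z_\alpha)+o(1)$. Part (a) follows on letting $\theta\to1$, because

$$
\sup_{x\ge0}|\Phi(\beta x-z_\alpha)-\Phi(x-z_\alpha)|\to0\quad\text{as }\beta\to1. \tag{C.1}
$$

### C.2 The permutation test

Under $H^B$, the outcomes of unselected sellers do not depend on which buyers are selected. Conditionally on the seller selection, $O$ is therefore fixed, and the test is valid.

For power, consider an arbitrary sequence of points $(p,q)\in\mathcal T$, shapes, and populations in $\mathcal C(g,h)$. Let $\tilde p,\tilde q$ be the fractions actually selected. They satisfy $1-\tilde p\ge\varepsilon$ and $1-\tilde q\ge\varepsilon$. For $x\in\mathbb R^I$, let $L(x)$ be $\sqrt{(I-1)\tilde p(1-\tilde p)}$ times the difference in the mean of $x$ between selected and unselected buyers. For fixed $x$, it has mean zero and variance $\operatorname{Var}x$.

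Write

$$
O_i=\text{constant}+\delta_i+e_i+k_i.
$$

Here $\delta=\delta^B(a)$, and $e_i$ is the mean of $\delta^{BS}_{ij}(a)$ over unselected sellers. The term $k_i$ is buyer $i$'s realized mean spillover with those sellers. It is zero for unselected buyers, and $|k_i|\le\eta$ always. We treat the three terms in turn.

*The term $\delta$.* It has bounded fourth moment and variance bounded below, and both group sizes tend to infinity. Under these conditions the Lindeberg condition of Hájek (1960) for sampling without replacement holds. Hence $L(\delta)/\operatorname{sd}\delta\Rightarrow N(0,1)$.

*The term $e$.* The interaction variance of $a$ is at most $\sqrt K$, so $\mathbb E\operatorname{Var}e=O(1/(\varepsilon J))\to0$. Since $e$ is independent of the buyer selection, $L(e)=o_p(1)$.

*The term $k$.* Its mean over selected buyers is a block mean of the array $y(0,\tilde q,0)-a$. By Lemma B.1, this has expectation $g(\tilde q)$ and variance $O(\eta^2/(\varepsilon I))=o(1/I)$.

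Combining these,

$$
L(O)=L(\delta)+\sqrt{(I-1)\tilde p(1-\tilde p)}\;g(\tilde q)+o_p(1).
$$

Now redraw the buyer selection with $O$ fixed. The contribution of $e+k$ has conditional variance $\operatorname{Var}(e+k)=o_p(1)$. The permutation critical value is therefore $z_\alpha\operatorname{sd}\delta+o_p(1)$, and the power equals

$$
\Phi\Big(\sqrt{(I-1)\tilde p(1-\tilde p)}\;g(\tilde q)\big/\operatorname{sd}\delta-z_\alpha\Big)+o(1).
$$

Part (b) follows from $\operatorname{sd}\delta\le\sigma_B$, Remark 3.3 and (C.1). The sequence was arbitrary, so the error is uniform. The proof for sellers is symmetric. ∎
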